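# The Exact Complexity of Verifying Correlated Equilibria in Concurrent Reachability Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational verification asks whether a proposed behavior of a multi-agent system is stable against self-interested deviations. Rajasekaran, Raskin and Vardi studied this question for memoryless controller advice in probabilistic concurrent reachability games. For explicit tables, they showed that verifying a correlated equilibrium is P-complete and that a subgame-perfect one can be verified in log-squared space. For distributions given by Bayesian networks, with the states still listed explicitly, they showed that both problems are PP-hard and in $\mathrm{P^{PP}}$.

We replace the three bounds that were not known to be tight by many-one completeness results. Subgame-perfect verification is PL-complete for tables and PP-complete for networks. Correlated equilibrium verification for networks is complete for $\mathrm{P}^{\#\mathrm{P}[1]}$, polynomial time with one counting query. The gap between the two concepts therefore survives succinct representation unless $\mathrm{PP}=\mathrm{P}^{\#\mathrm{P}[1]}$. We also prove their conjecture that $\varepsilon$-subgame-perfect verification is P-complete for tables, for every fixed rational $\varepsilon\in(0,1)$. Finally, we classify the same problems for parity goals.

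## 1 Introduction

Many computer systems consist of agents that act at the same time and pursue goals of their own. A designer can tell such agents what to do, but they will comply only if compliance serves them. Equilibrium analysis, or rational verification [AGH+21], treats the system as a game and asks how hard it is to reason about its equilibria.

When the system has a central controller, the natural solution concept is Aumann's *correlated equilibrium* [Aum74]. The controller draws a joint action at random and reveals to each player only that player's component. Its advice is an equilibrium if nobody gains by disobeying while the others obey. The equilibrium is *subgame-perfect* if this remains true after every history, including those that the advice would never produce. The *verification problem* is to decide whether given advice has one of these properties.

Rajasekaran, Raskin and Vardi [RRV26] studied verification for reachability goals and memoryless advice. For explicit tables they found that the stronger concept appears easier to verify, as Rajasekaran and Vardi had found for finite-horizon games [RV25]. For Bayesian networks they obtained the same upper and lower bounds for both concepts, and concluded that the gap disappears. They also conjectured that the $\varepsilon$-subgame-perfect problem is P-complete.

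In this paper we determine the exact complexity of these problems in their model. The earlier bounds in the following table are all from [RRV26].

| Equilibrium concept | Explicit tables | Bayesian networks |
|---|---|---|
| Subgame-perfect correlated | **PL-complete** (Theorem 8); previously in LOG²SPACE | **PP-complete** (Theorem 10); previously PP-hard and in $\mathrm{P^{PP}}$ |
| Correlated | P-complete [RRV26] | **$\mathrm{P}^{\#\mathrm{P}[1]}$-complete** (Theorem 13); previously PP-hard and in $\mathrm{P^{PP}}$ |
| $\varepsilon$-subgame-perfect correlated, fixed rational $\varepsilon\in(0,1)$ | **P-complete** (Theorem 9); previously conjectured | **$\mathrm{P}^{\#\mathrm{P}[1]}$-complete** (Theorem 13) |

Here PL is unbounded-error probabilistic logspace, which lies in $\mathrm{NC}^2$ [BCP83] and hence in LOG²SPACE. All our lower bounds hold for one player, at most two actions per state, and deterministic advice.

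The bounds of [RRV26] make the two succinct problems equivalent under Turing reductions. We show that they are equivalent under many-one reductions only if the polynomial hierarchy is contained in PP (Corollary 14). The succinct gap is in one sense the more robust of the two. With parity goals, both problems become P-complete for tables, while for networks they remain complete for PP and $\mathrm{P}^{\#\mathrm{P}[1]}$ respectively (Theorem 15).

Our subgame-perfect upper bounds start from the one-step deviation principle used in [RRV26]. We express each one-step test as the sign of one integer determinant, and combine the tests using closure theorems of Ogihara [Ogi98] and of Fortnow and Reingold [FR96]. The closest precedent is the work of Littman, Goldsmith and Mundhenk [LGM98], who used logspace counting to show that evaluating a plan in an explicit probabilistic domain is PL-complete.

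The main difficulty is the $\mathrm{P}^{\#\mathrm{P}[1]}$ lower bound. A small game must read every binary digit of a probability that it can only sample, using maximization and averaging but no subtraction. We draw on three known ideas:

- the gate gadgets of Papadimitriou and Tsitsiklis [PT87];
- the simulation of $(\max,+)$ programs by decision processes, with an offset replacing subtraction, due to Balaji et al. [BKN+19], who adapt the offset from [AKM17];
- Yarotsky's connection between sawtooth functions and squaring [Yar17], which has a counterpart for convex networks [HKS26].

An arbitrary offset does not suffice here. It must be cancelled by the payoff of the *fixed* advice, which involves no maximization. Our contribution is to evaluate any Boolean circuit on the digits of an integer $x$ with the offset exactly $x^2+x$ (Lemma 12).

## 2 Preliminaries

We use the model of [RRV26].

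**Definition 1 (Game).** A *game* is a tuple $G=\langle Q,q_{\sf init},\Pi,A,\mathcal A,\delta,(R_i)_{i\in\Pi}\rangle$. The finite sets $Q$, $\Pi$ and $A$ contain the states, players and actions, and $q_{\sf init}\in Q$. Player $i$ has a nonempty set $\mathcal A(q,i)\subseteq A$ of actions at $q$. A joint action $d\in A^\Pi$ is *legal* at $q$ if $d_i\in\mathcal A(q,i)$ for all $i$, and it then determines a distribution $\delta(q,d)$ on successor states. Player $i$ receives payoff 1 if the play visits $R_i\subseteq Q$, and 0 otherwise.

**Definition 2 (Advice and Strategies).** A *controller advice* $D$ assigns to each state $q$ a distribution $D(q)$ on legal joint actions. In each round a fresh $d$ is drawn from $D(q)$, and Player $i$ is told $d_i$. A *strategy* of Player $i$ chooses a distribution on the available actions, given the states and the recommendations to $i$ so far.

Let $v_i(q)$ be the expected payoff of Player $i$ from $q$ when everybody obeys $D$. Let $v_i^*(q)$ be its supremum over the strategies of Player $i$ when the others obey. The *regret* of Player $i$ at $q$ is $v_i^*(q)-v_i(q)$.

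A state $q$ is *relevant* for $i$ if some path from $q_{\sf init}$ to $q$ contains no state of $R_i$, and each of its steps has positive probability under some legal joint action.

**Definition 3 (Equilibria).** Let $\varepsilon\ge0$. The advice $D$ is an *$\varepsilon$-correlated equilibrium* ($\varepsilon$-CE) if every player has regret at most $\varepsilon$ at $q_{\sf init}$. It is an *$\varepsilon$-subgame-perfect correlated equilibrium* ($\varepsilon$-SPCE) if every player has regret at most $\varepsilon$ at every state relevant for that player. For $\varepsilon=0$ we write CE and SPCE.

This agrees with quantifying over all histories. After a history that has visited $R_i$, the payoff of Player $i$ is fixed. After any other history, Player $i$ faces the game started at its last state, which is relevant.

We consider two input formats. Both list the states, players, available actions and goals explicitly.

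- **Tables.** All nonzero values $D(q)(d)$ and $\delta(q,d)(q')$ are listed.
- **Networks.** Each state $q$ has two Bayesian networks, with finite-valued vertices and explicit conditional probability tables. The network $D_q$ has a designated vertex for each player, and these vertices have joint distribution $D(q)$. The network $\delta_q$ has an input vertex for each player and an output vertex for each state. With the inputs set to $d$, output $q'$ equals 1 with probability $\delta(q,d)(q')$.

Our upper bounds allow arbitrary fractions written in binary. Our reductions use only dyadic probabilities, that is, finite binary numerals. As in [RRV26], inputs are assumed to describe a valid game and valid advice, and our reductions produce only such inputs. Hardness refers to logspace many-one reductions for PL and P, and to polynomial-time many-one reductions otherwise.

An instance is *simple* if it has one player, at most two actions per state, deterministic advice, and absorbing states $\sf win$ and $\sf lose$, with goal $\{{\sf win}\}$. It is *acyclic* if the loops at these two states are its only cycles. For one player we drop the index $i$.

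A language is in PP if some polynomial-time machine with fair coins accepts exactly its members with probability greater than $1/2$. For PL the machine must also use logarithmic space. By a theorem of Jung, the time bound does not affect this class (see [AO96]). GapP is the class of differences of two #P functions. The class $\mathrm{P}^{\#\mathrm{P}[1]}$ consists of the languages decidable in polynomial time with one evaluation of a #P function. It satisfies $\mathrm{PP}\subseteq\mathrm{P}^{\#\mathrm{P}[1]}\subseteq\mathrm{P^{PP}}$. These language classes are all closed under complement.

**Fact 4.** The following results are known.

1. Iterated sums and products of binary integers are computable in logspace [HAB02].
2. Deciding whether an integer matrix has positive determinant is in PL [AO96].
3. PL contains NL and is closed under logspace Turing reductions [Ogi98].
4. GapP contains the polynomial-time integer functions. It is closed under subtraction, uniform sums of exponentially many terms, and uniform products of polynomially many factors. If $f\in\mathrm{GapP}$, the predicate $f>0$ is in PP [FFK94].
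5. PP contains NP and is closed under polynomial-time truth-table (nonadaptive) reductions [Gil77, FR96].

## 3 Constructions

Both problems depend on the probabilities in the input through polynomially many *weights*. For $a,b\in\mathcal A(q,i)$, put
$$
w_i(q,a,b,q')=\sum_{d\text{ legal at }q,\ d_i=a}D(q)(d)\cdot\delta(q,d[i\mapsto b])(q'),
$$
where $d[i\mapsto b]$ is $d$ with its $i$-th component replaced by $b$.

### 3.1 The Markov Chain and the Markov Decision Process

The weights determine the two constructions of [RRV26]. When everybody obeys, the states form a Markov chain $G\times D$ with transition matrix
$$
B(q,q')=\sum_a w_i(q,a,a,q'),
$$
which does not depend on $i$.

Deviations of Player $i$ are described by a Markov decision process (MDP) $G_i\times D$. From $q$ it moves to $\langle q,a\rangle$ with probability $p_{q,a}=\sum_{q'}w_i(q,a,a,q')$, and pairs with $p_{q,a}=0$ are omitted. From $\langle q,a\rangle$, action $b$ leads to $q'$ with probability $w_i(q,a,b,q')/p_{q,a}$. The optimal reachability value of this MDP at $q$ is $v_i^*(q)$. Hence all regrets can be computed from the weights in polynomial time [BK08, Chapter 10].

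### 3.2 Computing the Weights

Let $M$ be the product, with multiplicity, of the denominators of all probabilities in the input. It has polynomially many bits.

**Lemma 5.** *The numbers $Mw_i(q,a,b,q')$ are nonnegative integers. For tables they are computable in logspace, and relevance is in NL. For networks they form a #P function, and relevance is in NP.*

*Proof.* For tables, each nonzero summand of $Mw_i$ corresponds to a row of $D(q)$. It is the product of two numerators and all but two of the denominators, so Fact 4(1) applies. Relevance is reachability in a graph that can be read off the table of $\delta$.

For networks, $w_i(q,a,b,q')$ is a sum over pairs of assignments. The first assigns all vertices of $D_q$ and gives a joint action $d$ with $d_i=a$. The second assigns all vertices of $\delta_q$, with inputs $d[i\mapsto b]$ and with output $q'$ equal to 1. The summand is a product of one table entry per non-input vertex. Multiplied by $M$, it is a nonnegative integer computable in polynomial time. A nondeterministic machine guesses the pair and produces that many accepting paths.

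A witness for relevance is a simple path together with, for each step, a legal joint action and an assignment of positive probability that realizes the step. ∎

## 4 Comparing Payoffs Under $D$

The algorithm of [RRV26] prunes the chain, inverts a matrix and compares payoffs bit by bit. We need only the sign of a linear combination of payoffs. A very small discount lets us obtain that sign from one determinant, with no pruning.

Let $n=|Q|$, $H=(2M)^n$ and $K=8nMH^2$. For $R\subseteq Q$, let $\mathbf 1_R$ be its indicator vector, and let $B_0$ be $B$ with the rows in $R$ replaced by zero. For $c\in\mathbb Z^Q$, define
$$
J=KM\,I-(K-1)MB_0,\qquad
\Gamma(R,c)=\det\begin{pmatrix}J&-KM\,\mathbf 1_R\\ 2H\,c^{\mathsf T}&-1\end{pmatrix}.
$$
Both matrices have integer entries.

**Lemma 6.** *Let $v(q)$ be the probability that $G\times D$ visits $R$ from $q$. If $\|c\|_1\le2M$, then $c\cdot v>0$ if and only if $\Gamma(R,c)>0$.*

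*Proof.* Let $U$ be the set of states outside $R$ from which the chain can reach $R$. From any state of $U$, the chain leaves $U$ within $n$ steps with probability at least $M^{-n}$. The expected time to leave $U$ is therefore at most $nM^n\le nH$. In particular $I-B_U$ is invertible, where $B_U$ is the restriction of $B$ to $U$.

The vector $v$ is 1 on $R$ and 0 outside $R\cup U$. On $U$ it solves a linear system with integer matrix $M(I-B_U)$ and integer right-hand side. Each row of this matrix has $\ell_1$-norm at most $2M$, so its determinant has absolute value at most $H$. By Cramer's rule, the entries of $v$ have a common denominator of at most $H$. Thus
$$
c\cdot v\le0\quad\text{or}\quad c\cdot v\ge 1/H.\tag{1}
$$

Let $\tau$ be the time of the first visit to $R$, so that $(B_0^t\mathbf 1_R)(q)=\Pr_q(\tau=t)$. Put $\lambda=1-1/K$. Then $J=KM(I-\lambda B_0)$, and
$$
\tilde v:=\sum_{t\ge0}\lambda^tB_0^t\mathbf 1_R=KM\,J^{-1}\mathbf 1_R .
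$$
When $\tau$ is finite, it is almost surely the time at which the chain first lies outside $U$. Since $1-\lambda^t\le t/K$, we get
$$
0\le v(q)-\tilde v(q)\le\frac1K\sum_{t\ge0}t\Pr\nolimits_q(\tau=t)\le\frac{nH}{K}=\frac1{8MH}.
$$
Hence $|c\cdot v-c\cdot\tilde v|\le1/(4H)$. By (1), the number $2H\,c\cdot\tilde v-1$ is at least $1/2$ if $c\cdot v>0$, and at most $-1/2$ otherwise.

The Schur complement formula gives $\Gamma(R,c)=\det J\cdot(2H\,c\cdot\tilde v-1)$. Finally, $\det(I-tB_0)$ equals 1 at $t=0$ and does not vanish for $0\le t<1$, because $B_0$ is substochastic. So $\det J>0$. ∎

## 5 Existence of a Deviation

We now put the one-step deviation theorem of [RRV26] in a form to which Lemma 6 applies. It is an instance of the policy improvement principle, and we include the proof because Appendix D reuses it. For $a,b\in\mathcal A(q,i)$, define the integer vector
$$
c_{i,q,a,b}(q')=Mw_i(q,a,b,q')-Mw_i(q,a,a,q').
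$$
Its $\ell_1$-norm is at most $2M$.

**Lemma 7 (One-Step Deviation).** *The advice $D$ is an SPCE if and only if $c_{i,q,a,b}\cdot v_i\le0$ for every player $i$, every state $q$ relevant for $i$, and all $a,b\in\mathcal A(q,i)$.*

*Proof.* A relevant state $q$ lies outside $R_i$, so $v_i(q)=\sum_{a,q'}w_i(q,a,a,q')v_i(q')$. Suppose that Player $i$ starts at $q$, answers $a$ with $b$ in the first round, and otherwise obeys. The expected payoff changes by $(c_{i,q,a,b}\cdot v_i)/M$. The inequalities are therefore necessary.

Conversely, assume that they hold. Fix a strategy of Player $i$ and a relevant starting state $q_0$. Let $q_0,q_1,\dots$ be the play, and let $\tau$ be the time of its first visit to $R_i$. Almost surely, each $q_t$ with $t<\tau$ is relevant. Condition on the play up to such a $q_t$, and let $\sigma_a$ be the distribution with which the strategy would now answer $a$. The conditional expectation of $v_i(q_{t+1})$ is
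$$
\sum_{a,b}\sigma_a(b)\sum_{q'}w_i(q_t,a,b,q')v_i(q')\le\sum_{a,q'}w_i(q_t,a,a,q')v_i(q')=v_i(q_t).
$$
Since $v_i$ is nonnegative and equals 1 on $R_i$, it follows that
$$
\Pr(\tau\le t)\le\mathbb E\,v_i(q_{\min(t,\tau)})\le v_i(q_0).
$$
Letting $t\to\infty$ shows that the strategy gains nothing. ∎

## 6 Computational Complexity

Throughout this section, the input is given by tables.

### 6.1 Subgame-Perfect Correlated Equilibria

By Lemmas 6 and 7, $D$ fails to be an SPCE exactly when some tuple $(i,q,a,b)$ satisfies
$$
q\text{ is relevant for }i\qquad\text{and}\qquad\Gamma(R_i,c_{i,q,a,b})>0.\tag{2}
$$
A logspace machine can enumerate the tuples. By Lemma 5 and Fact 4(1), it can also write the matrix defining $\Gamma$ on an oracle tape. The first condition in (2) is then an NL query, and the second is a PL query by Fact 4(2). Fact 4(3) places the problem in PL.

For hardness we simulate a machine by a Markov chain, as in [LGM98]. Take a PL machine and an input word. The states of the game are $q_{\sf init}$, $\sf win$, $\sf lose$ and the time-stamped configurations of the machine. A configuration has one action, which performs a step of the machine; halted configurations only advance the clock. At the time bound, accepting configurations lead to $\sf win$ and all others to $\sf lose$.

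At $q_{\sf init}$, action $\sf enter$ leads to the initial configuration. Action $\sf stay$ leads to $\sf win$ or $\sf lose$ with probability $1/2$ each, and the advice recommends $\sf stay$. Regret can be positive only at $q_{\sf init}$, and it is positive there exactly when the acceptance probability exceeds $1/2$. The construction takes logspace, and PL is closed under complement.

**Theorem 8.** *For tables, SPCE verification is PL-complete. Hardness holds for simple acyclic instances.*

### 6.2 $\varepsilon$-Equilibria

All regrets and all relevant states can be computed in polynomial time by Section 3. So both $\varepsilon$-problems are in P, even when $\varepsilon$ is part of the input.

In Appendix A we prove hardness by adding a restart loop, a standard amplification device, to the circuit gadgets of [PT87] that were also used in [RRV26]. When the circuit is false, the loop makes the regret small at *every* state. This proves the conjecture of [RRV26], with a gap exponentially close to the largest possible.

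**Theorem 9.** *For tables and every fixed rational $\varepsilon\in(0,1)$, $\varepsilon$-SPCE verification and $\varepsilon$-CE verification are P-complete. Moreover, given a simple instance and $m\ge1$ in unary, it is P-hard to distinguish the following cases:*

1. *$D$ is both a CE and a $2^{-m}$-SPCE;*
2. *the regret at $q_{\sf init}$ is $1-2^{-m}$.*

## 7 Succinct Representations via Bayesian Networks

Our lower bounds use the power of networks in one way only. Let $\varphi$ be a Boolean circuit of fan-in two with $k$ inputs and $N$ satisfying assignments. A network with $k$ independent fair bits and one deterministic vertex per gate produces a bit that is 1 with probability $N/2^k$. Copy this bit and its negation to two output vertices, and set the other outputs to 0. This gives a state that chooses between two successors with probabilities $N/2^k$ and $1-N/2^k$. We call it a *$\varphi$-coin*.

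### 7.1 Subgame-Perfect Correlated Equilibria

By Lemma 5, the entries of the matrix defining $\Gamma(R,c_{i,q,a,b})$ are GapP functions, uniformly in the input, the position of the entry, and $(R,i,q,a,b)$. The matrix has order $n+1$. Its Leibniz expansion is thus an exponential sum of signed products of $n+1$ entries. By Fact 4(4), $\Gamma$ is a GapP function.

Both conditions in (2) are therefore PP queries. There are polynomially many tuples, and no query depends on the answer to another. Fact 4(5) places the problem in PP.

PP-hardness was stated in [RRV26]. For a many-one reduction, replace the configurations in Section 6.1 by one $\varphi$-coin that leads to $\sf win$ with probability $N/2^k$ and otherwise to $\sf lose$. The advice then fails to be an SPCE exactly when a strict majority of assignments satisfies $\varphi$. This condition is PP-complete [Gil77].

**Theorem 10.** *For networks, SPCE verification is PP-complete. Hardness holds for simple acyclic instances.*

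### 7.2 Correlated Equilibria and $\varepsilon$-Equilibria

List all the integers $Mw_i(q,a,b,q')$ and, for each pair $(i,q)$, the number of witnesses that $q$ is relevant for $i$. By Lemma 5, this is a polynomially long list $g_0,g_1,\dots$ of values of a #P function. All of them are below $2^\ell$ for a polynomial $\ell$.

The sum $\sum_j2^{j\ell}g_j$ is again a #P function, and its digits in base $2^\ell$ are the $g_j$. After one query, we can therefore compute all regrets and relevant states in polynomial time. This places $\varepsilon$-CE and $\varepsilon$-SPCE verification in $\mathrm{P}^{\#\mathrm{P}[1]}$, even when $\varepsilon\ge0$ is part of the input.

For the lower bound, the game must run an arbitrary computation on the digits of $N$. The following programs use only operations that a maximizing player can imitate.

**Definition 11.** A *monotone program* in a variable $x$ is a sequence of lines $f_1,\dots,f_r$. Each line $f_t$ is one expression, or the maximum of two expressions, of the form
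$$
\sum_{u<t}\alpha_uf_u+\beta_1x+\beta_0 .
$$
The coefficients are dyadic and written in binary. We require $\alpha_u\ge0$ and $\beta_1\ge0$, while $\beta_0$ may have either sign. The program computes the function $f_r$.

Such a function is convex and nondecreasing, so it cannot itself be a general Boolean function of the digits of $x$. It can, however, carry one on top of a fixed parabola.

**Lemma 12.** *From a Boolean circuit $C$ with $k\ge1$ inputs one can compute in polynomial time a monotone program for a function $F$, and an integer $s\ge0$ in unary, with the following property. For every integer $0\le x<2^k$,*
$$
\begin{aligned}
F(x)&=x^2+x+1&&\text{if $C$ accepts the binary digits of }x,\\
F(x)&\le x^2+x+1-2^{-s}&&\text{otherwise.}
\end{aligned}
$$

The proof is in Appendix B. Appendix C turns the program into a game in which, up to scaling and shifting, the best deviation is worth $F(N)$ and obedience is worth $N^2+N+1-2^{-s}$. The second quantity requires only two coin tosses and no decisions, so fixed advice can realize it.

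**Theorem 13.** *For networks, CE verification is $\mathrm{P}^{\#\mathrm{P}[1]}$-complete. So are $\varepsilon$-CE verification and $\varepsilon$-SPCE verification, for every fixed rational $\varepsilon\in(0,1)$. Hardness holds for simple acyclic instances in which all but two states have explicitly listed transition probabilities.*

Toda's theorem gives $\mathrm{PH}\subseteq\mathrm{P}^{\#\mathrm{P}[1]}$ [Tod91], and $\oplus\mathrm P\subseteq\mathrm{P}^{\#\mathrm{P}[1]}$ holds by definition. Together with Theorems 10 and 13, this has the following consequence.

**Corollary 14.** *For networks, CE verification is polynomial-time many-one reducible to SPCE verification if and only if $\mathrm{PP}=\mathrm{P}^{\#\mathrm{P}[1]}$. In that case PP contains the polynomial hierarchy and $\oplus\mathrm P$.*

Toda's theorem relativizes, so this equality fails relative to Beigel's oracle for $\mathrm{P^{NP}}\not\subseteq\mathrm{PP}$ [Bei94].

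## 8 Parity Goals

Suppose now that each player assigns integer priorities to the states, and receives payoff 1 when the least priority seen infinitely often is even. Büchi goals, which ask for infinitely many visits to a set, are a special case. These payoffs do not depend on any finite prefix. We therefore call a state relevant whenever it is reachable from $q_{\sf init}$ under legal joint actions, and otherwise keep Definition 3.

One-step tests no longer suffice, because a player may gain only by deviating infinitely often. The missing test depends only on which weights are positive. It is P-hard for tables. For networks it needs only nonadaptive NP queries, which PP absorbs. The details are in Appendix D.

**Theorem 15.** *Consider games with parity goals, and fix a rational $\varepsilon\in[0,1)$.*

1. *For tables, $\varepsilon$-CE and $\varepsilon$-SPCE verification are P-complete.*
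2. *For networks, $\varepsilon$-CE verification is $\mathrm{P}^{\#\mathrm{P}[1]}$-complete. Verification of an $\varepsilon$-SPCE is PP-complete if $\varepsilon=0$, and $\mathrm{P}^{\#\mathrm{P}[1]}$-complete if $\varepsilon>0$.*

*The lower bounds hold for one player with a Büchi goal.*

## 9 Conclusion

For reachability goals and memoryless advice, each verification problem of [RRV26] is now complete for a standard class. Exact subgame perfection comes down to a list of independent sign tests, which gives PL for tables and PP for networks. Optimality from the initial state alone can encode a sequential computation, which gives P and $\mathrm{P}^{\#\mathrm{P}[1]}$. A fixed rational tolerance in $(0,1)$ has the same effect.

The resulting separations depend on the unproved inequalities $\mathrm{PL}\ne\mathrm P$ and $\mathrm{PP}\ne\mathrm{P}^{\#\mathrm{P}[1]}$. By completeness, no weaker assumptions would suffice. Our results do not address the realizability problem, which asks whether a game admits equilibrium advice at all.

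## References

- [AGH+21] A. Abate, J. Gutierrez, L. Hammond, et al. Rational verification: game-theoretic verification of multi-agent systems. *Applied Intelligence* 51, 2021.
- [AKM17] E. Allender, A. Krebs, P. McKenzie. Better complexity bounds for cost register automata. *MFCS*, 2017.
- [AO96] E. Allender, M. Ogihara. Relationships among PL, #L, and the determinant. *RAIRO Theor. Inform. Appl.* 30, 1996.
- [Aum74] R. Aumann. Subjectivity and correlation in randomized strategies. *J. Math. Econ.* 1, 1974.
- [BCP83] A. Borodin, S. Cook, N. Pippenger. Parallel computation for well-endowed rings and space-bounded probabilistic machines. *Inform. Control* 58, 1983.
- [Bei94] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Comput. Complexity* 4, 1994.
- [BK08] C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
- [BKN+19] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, M. Shirmohammadi. On the complexity of value iteration. *ICALP*, 2019. arXiv:1807.04920.
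- [CY98] C. Courcoubetis, M. Yannakakis. Markov decision processes and regular events. *IEEE Trans. Automat. Control* 43, 1998.
- [FFK94] S. Fenner, L. Fortnow, S. Kurtz. Gap-definable counting classes. *J. Comput. Syst. Sci.* 48, 1994.
- [FR96] L. Fortnow, N. Reingold. PP is closed under truth-table reductions. *Inform. Comput.* 124, 1996.
- [Gil77] J. Gill. Computational complexity of probabilistic Turing machines. *SIAM J. Comput.* 6, 1977.
- [Gol77] L. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9, 1977.
- [HAB02] W. Hesse, E. Allender, D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. Syst. Sci.* 65, 2002.
- [Hem89] L. Hemachandra. The strong exponential hierarchy collapses. *J. Comput. Syst. Sci.* 39, 1989.
- [HKS26] S. Hundrieser, I. Kong, J. Schmidt-Hieber. Hyper input convex neural networks for shape constrained learning and optimal transport. Preprint, 2026.
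- [LGM98] M. Littman, J. Goldsmith, M. Mundhenk. The computational complexity of probabilistic planning. *J. Artif. Intell. Res.* 9, 1998.
- [Ogi98] M. Ogihara. The PL hierarchy collapses. *SIAM J. Comput.* 27, 1998.
- [PT87] C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.* 12, 1987.
- [RRV26] S. Rajasekaran, J.-F. Raskin, M. Y. Vardi. Verification of correlated equilibria in concurrent reachability games. arXiv preprint, April 2026.
- [RV25] S. Rajasekaran, M. Y. Vardi. Verifying equilibria in finite-horizon probabilistic concurrent game systems. arXiv:2503.14690, 2025.
- [Tod91] S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM J. Comput.* 20, 1991.
- [Yar17] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

## A P-hardness of $\varepsilon$-Equilibrium Verification

*Proof of Theorem 9.* Membership in P was shown in Section 6.2. We reduce from the monotone circuit value problem, which is P-complete [Gol77]. Let the circuit have $s$ nodes, each a constant or a binary AND or OR gate, and let $o$ be its output node. Put $\gamma=2^{-(s+m)}$. The states are the nodes together with $q_{\sf init}$, $\sf win$ and $\sf lose$.

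- At an OR gate, the player chooses one of its inputs.
- At an AND gate, a fair coin chooses one of its inputs.
- A constant 0 leads to $\sf lose$.
- A constant 1 leads to $\sf win$ with probability $\gamma$, and otherwise back to $o$.
- At $q_{\sf init}$, action $\sf enter$ leads to $o$. Action $\sf stay$ leads to $\sf win$ with probability $2^{-m}$, and otherwise to $\sf lose$.

The advice recommends $\sf stay$ at $q_{\sf init}$ and the first input at each OR gate. The construction takes logspace.

Suppose that $o$ is true. By choosing true inputs at OR gates, the player makes every descent from $o$ end at a constant 1. The play then reaches $\sf win$ almost surely, so the regret at $q_{\sf init}$ is $1-2^{-m}$.

Suppose that $o$ is false. Whatever the player does, a false gate is followed by a false node with probability at least $1/2$. A descent from $o$ thus ends at a constant 0 with probability at least $2^{-s}$. Every constant 1 has optimal value $u:=\gamma+(1-\gamma)v^*(o)$, and so $v^*(o)\le(1-2^{-s})u$. It follows that
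$$
u\le\gamma+(1-2^{-s})u,\qquad\text{that is,}\qquad u\le2^s\gamma=2^{-m}.
$$
Every path from a node to $\sf win$ passes through a constant 1. Hence every node has optimal value at most $2^{-m}$, and therefore regret at most $2^{-m}$. At $q_{\sf init}$, action $\sf stay$ is optimal. So $D$ is a CE and a $2^{-m}$-SPCE.

This proves the second assertion. For the first, fix $m$ with $2^{-m}\le\varepsilon<1-2^{-m}$. Then each of the two $\varepsilon$-equilibrium properties holds exactly when $o$ is false. ∎

## B Evaluating a Circuit on Top of a Parabola

*Proof of Lemma 12.* We compute sawtooth functions, then digits, then gates, each time with a quadratic offset.

**Sawtooth functions.** Let $y$ be an integer with $0\le y\le2^k$. For $0\le j\le k$, let $z_j=z_j(y)$ be the distance from $y$ to the nearest multiple of $2^{j+1}$. Then $z_k=y$ and $z_0\in\{0,1\}$. The distance from $y$ to the nearest odd multiple of $2^j$ is $2^j-z_j$. Hence, for $j\ge1$,
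$$
z_{j-1}=\min(z_j,\,2^j-z_j),\qquad 2^{j-1}-z_{j-1}=|z_j-2^{j-1}|.\tag{3}
$$
Define
$$
X_j=y^2-z_j^2,\qquad Y_j=y^2-(2^j-z_j)^2,\qquad W_j=2^jy^2-\tfrac12(X_j+Y_j).
$$
We claim that, for $1\le j\le k$,
$$
\begin{aligned}
X_k&=0,& X_{j-1}&=\max(X_j,Y_j),\\
Y_k&=2^{k+1}y-4^k,& Y_{j-1}&=\tfrac12(X_j+Y_j)+4^{j-1},\\
W_0&=\tfrac12,& W_j&=2W_{j-1}+X_{j-1}+4^{j-1}.
\end{aligned}\tag{4}
$$
The initial values follow from $z_k=y$ and $z_0\in\{0,1\}$. The recurrence for $X$ follows from the first identity in (3). The recurrence for $Y$ follows from the second, because
$$
\tfrac12\bigl(z_j^2+(2^j-z_j)^2\bigr)=(z_j-2^{j-1})^2+4^{j-1}.
$$
That recurrence in turn gives $W_j=2^jy^2-Y_{j-1}+4^{j-1}$. Comparing with $2W_{j-1}=2^jy^2-X_{j-1}-Y_{j-1}$ proves the recurrence for $W$.

Since $Y_j-X_j=2^{j+1}z_j-4^j$, the definition of $W_j$ gives
$$
y^2+z_j=2^{-j}(W_j+Y_j)+2^{j-1},\qquad
y^2-z_j=2^{-j}(W_j+X_j)-2^{j-1}.\tag{5}
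$$
On the right-hand sides of (4) and (5), only constant terms are negative. These equations therefore form a monotone program in $y$. It computes $X_j$ and $Y_j$ for decreasing $j$, then $W_j$ for increasing $j$, and then all the values $y^2\pm z_j$.

**Digits.** Take two copies of this program, one with $y=x$ and one with $y=x+1$. Both are monotone programs in $x$, and both are correct for integers $0\le x<2^k$.

Write $x=\sum_{j<k}x_j2^j$ with $x_j\in\{0,1\}$. If $x_j=0$, then $x\bmod2^{j+1}<2^j$, and $z_j$ rises by 1 between $x$ and $x+1$. If $x_j=1$, it falls by 1. So $z_j(x+1)-z_j(x)=1-2x_j$, which gives
$$
\begin{aligned}
x^2+x+x_j&=\tfrac12\bigl((x+1)^2-z_j(x+1)\bigr)+\tfrac12\bigl(x^2+z_j(x)\bigr),\\
x^2+x+(1-x_j)&=\tfrac12\bigl((x+1)^2+z_j(x+1)\bigr)+\tfrac12\bigl(x^2-z_j(x)\bigr).
\end{aligned}
$$
Each right-hand side is the average of two existing lines. We thus have a line for every literal $x_j$ or $\neg x_j$. It equals $x^2+x+1$ if the literal is true, and $x^2+x$ otherwise.

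**Gates.** Using De Morgan's laws, rewrite $C$ as a circuit of binary AND and OR gates over the literals. Number the gates $1,\dots,s$ in topological order. For an OR gate, add the maximum of the lines of its inputs. For an AND gate, add their average.

By induction, the line of gate $t$ equals $x^2+x+1$ if the gate is true, and is at most $x^2+x+1-2^{-t}$ if it is false. Let the last line $F$ copy the line of the output. The program has $O(k+s)$ lines, and its coefficients have $O(k)$ bits. ∎

## C Hardness of Succinct Correlated Equilibrium Verification

*Proof of Theorem 13.* Membership was shown in Section 7.2. For hardness, fix a rational $\varepsilon\in[0,1)$ and a language $L\in\mathrm{P}^{\#\mathrm{P}[1]}$. Fix dyadic constants $\theta$ and $\kappa>0$ such that
$$
\varepsilon+\kappa\le\theta\le1-\kappa,\qquad\text{and}\qquad 2\kappa\le\varepsilon\ \text{ if }\varepsilon>0 .
$$

**The circuits.** Let $\xi$ be an input word. By the Cook–Levin construction, we can compute a circuit $\varphi$ with $k$ inputs whose number $N$ of satisfying assignments is the answer to the machine's query. Adding an input that is required to be 0 ensures $N<2^k$. The remainder of the computation is described by a circuit $C$, which accepts the $k$ digits of $N$ if and only if $\xi\in L$.

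Apply Lemma 12 to $C$, obtaining $s$ and lines $f_1,\dots,f_r=F$. Put $T(x)=x^2+x+1-2^{-s}$. Then
$$
F(N)-T(N)=2^{-s}\ \text{ if }\xi\in L,\qquad F(N)-T(N)\le0\ \text{ otherwise.}\tag{6}
$$

**The scale.** The polynomial $T$ and all expressions of the program have the form
$$
e=\sum_u\alpha_uf_u+\beta_2x^2+\beta_1x+\beta_0,\qquad\alpha_u,\beta_1,\beta_2\ge0 .
$$
Put $\|e\|=\sum_u\alpha_u+4^k\beta_2+2^k\beta_1+|\beta_0|$. Let $\rho$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $\rho\|e\|\le\kappa$ for all these expressions. Let $\eta=\rho^r2^{-s}$ and $\varepsilon'=\eta\lfloor\varepsilon/\eta\rfloor$, so that
$$
0\le\varepsilon'\le\varepsilon<\varepsilon'+\eta .
$$
The numbers $\rho$, $\eta$ and $\varepsilon'$ are dyadic and have polynomially many bits.

**The game.** The states are $q_{\sf init}$, $\sf win$, $\sf lose$, two $\varphi$-coins $h_1$ and $h_2$, and one state $\ell_t$ for each line $f_t$. With probability $N/2^k$, state $h_1$ leads to $\sf win$ and state $h_2$ leads to $h_1$. Otherwise each leads to $\sf lose$. Their values are thus $N/2^k$ and $N^2/4^k$.

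Let $t\ge1$, let $e$ be one of the expressions above that uses only lines $u<t$, and let $\mu\in[\kappa,1-\kappa]$. Write $\sigma=\sum_u\alpha_u\rho^{t-u}$. Define a distribution $\Delta(e,t,\mu)$ as follows.

| Successor | Probability |
|---|---|
| $\ell_u$, for $u<t$ | $\alpha_u\rho^{t-u}$ |
| $h_1$ | $\rho^t2^k\beta_1$ |
| $h_2$ | $\rho^t4^k\beta_2$ |
| $\sf win$ | $\mu(1-\sigma)+\rho^t\beta_0$ |
| $\sf lose$ | the remainder |

The entry for $\sf win$ is at least $\mu-\rho\|e\|\ge\mu-\kappa\ge0$. The entries other than the one for $\sf lose$ sum to at most $\mu+\rho\|e\|\le\mu+\kappa\le1$. So this is a probability distribution. The same two bounds show that a play beginning with this move wins with probability in $[\mu-\kappa,\mu+\kappa]$, however the player continues.

At $\ell_t$ there is one action for each expression $e$ in line $t$, with distribution $\Delta(e,t,\theta)$. At $q_{\sf init}$, action $\sf enter$ leads to $\ell_r$, and action $\sf stay$ has distribution $\Delta(T,r,\theta-\varepsilon')$. The latter is defined because $\kappa\le\theta-\varepsilon'\le1-\kappa$. The advice recommends $\sf stay$ at $q_{\sf init}$ and the first action elsewhere.

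The instance is simple and acyclic. Outside $h_1$ and $h_2$, its transition probabilities are dyadic numbers computable in polynomial time. Each such table becomes a network with one vertex that samples the successor given the action, and output vertices that test its value. The reduction therefore runs in polynomial time.

**The values.** We show by induction on $t$ that
$$
v^*(\ell_t)=\theta+\rho^tf_t(N).
$$
Choosing the action for $e$ at $\ell_t$ and continuing optimally is worth
$$
\sum_u\alpha_u\rho^{t-u}\bigl(\theta+\rho^uf_u(N)\bigr)+\rho^t(\beta_1N+\beta_2N^2)+\theta(1-\sigma)+\rho^t\beta_0=\theta+\rho^te(N).
$$
Maximizing over the expressions in line $t$ completes the induction.

The expression $T$ uses no lines. The same calculation therefore shows that $\sf stay$ is worth $\theta-\varepsilon'+\rho^rT(N)$, and no choice arises after it. The regret at $q_{\sf init}$ is thus
$$
\max\bigl(0,\ \varepsilon'+\rho^r(F(N)-T(N))\bigr).
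$$
By (6), this equals $\varepsilon'+\eta>\varepsilon$ if $\xi\in L$, and is at most $\varepsilon'\le\varepsilon$ otherwise. Hence $D$ is an $\varepsilon$-CE if and only if $\xi\notin L$. This includes the case $\varepsilon=0$.

At each $\ell_t$, every strategy wins with probability in $[\theta-\kappa,\theta+\kappa]$, so the regret is at most $2\kappa$. At the coins and the absorbing states it is 0. If $\varepsilon>0$, then $2\kappa\le\varepsilon$, and so $D$ is also an $\varepsilon$-SPCE if and only if $\xi\notin L$. Since $\mathrm{P}^{\#\mathrm{P}[1]}$ is closed under complement, the theorem follows. ∎

## D Proof of the Classification for Parity Goals

We use the following standard facts about a finite MDP with a parity goal ([CY98]; see [BK08, Chapter 10]). The set of states of optimal value 1 depends only on which transitions have positive probability, and it can be computed from that information in polynomial time. The optimal value of any state is the maximal probability of reaching this set, and it is attained by a deterministic strategy. Markov chains are a special case.

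*Proof of Theorem 15.* By these facts, regrets are still computable from the weights in polynomial time. Lemma 5 also holds for the new notion of relevance, with the same proof. The upper bounds P and $\mathrm{P}^{\#\mathrm{P}[1]}$ follow as in Sections 6.2 and 7.2.

**A characterization.** Let $S_i=\{q\in Q:v_i(q)=1\}$ and $S_i^*=\{q\in Q:v_i^*(q)=1\}$. Then $v_i$ is the probability of reaching $S_i$ in $G\times D$. Likewise, $v_i^*$ is the maximal probability of reaching $S_i^*$ in $G_i\times D$. We may leave the pairs $\langle q,a\rangle$ out of this target, because a pair of value 1 has an action that surely leads into $S_i^*$.

We claim that $D$ is an SPCE if and only if, for each player $i$ and each relevant state $q$:

- (a) if $q\in S_i^*$, then $q\in S_i$;
- (b) $c_{i,q,a,b}\cdot v_i\le0$ for all $a,b\in\mathcal A(q,i)$.

Condition (a) is necessary by definition. Condition (b) is necessary by the one-round deviation in Lemma 7. Conversely, assume both, and repeat the second half of the proof of Lemma 7 with $\tau$ the time of the first visit to $S_i^*$. Every state visited is relevant, so (a) gives $v_i(q_\tau)=1$ whenever $\tau$ is finite. No strategy therefore reaches $S_i^*$ from $q_0$ with probability above $v_i(q_0)$. This proves the claim.

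**Membership in PP.** By Lemma 6, an inequality in (b) fails exactly when $\Gamma(S_i,c_{i,q,a,b})>0$. However, $S_i$ depends on the answers to NP queries. We remove this dependence by a census argument, a technique used for example in [Hem89].

Let $\mathcal E$ be the set of all index tuples $e=(i,q,a,b,q')$ of weights. Put $\omega(e)=Mw_i(q,a,b,q')$ and $E=\{e:\omega(e)>0\}$. A polynomial-time algorithm computes $S_i$ and $S_i^*$ from $E$. For any $E'\subseteq\mathcal E$, let $S_i(E')$ be the first set that this algorithm returns on $E'$, or the empty set if it returns none within its time bound. For $0\le m\le|\mathcal E|$, define
$$
g(m,i,q,a,b)=\sum_{E'\subseteq\mathcal E,\ |E'|=m}\Gamma\bigl(S_i(E'),c_{i,q,a,b}\bigr)\prod_{e\in E'}\omega(e).
$$
This is a GapP function, by Section 7.1 and Fact 4(4). The product vanishes unless $E'\subseteq E$. For $m=|E|$, only the term $E'=E$ remains, so $g$ has the sign of $\Gamma(S_i,c_{i,q,a,b})$.

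Now ask three families of queries at once: which weights are positive, which states are relevant, and for which arguments $g$ is positive. These are polynomially many PP queries. From their answers we compute $E$, $|E|$, $S_i$ and $S_i^*$, and check (a) and (b), all in polynomial time. By Fact 4(5), SPCE verification for networks is in PP.

**Lower bounds.** In a simple instance, reaching $\sf win$ is the same as visiting it infinitely often. The only state that can become newly relevant is $\sf win$, where the regret is 0. Thus the lower bounds of Theorems 9, 10 and 13 carry over to Büchi goals. The second assertion of Theorem 9 covers exact CE verification for tables.

It remains to prove P-hardness of exact SPCE verification for tables. Modify the game of Appendix A as follows. Delete $\sf win$, let $\sf stay$ lead to $\sf lose$, and let every constant 1 lead to $q_{\sf init}$. The goal is to visit constants 1 infinitely often. Under the advice, every play ends in $\sf lose$, so $v=0$ everywhere.

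If the circuit is true, the player wins surely from $q_{\sf init}$ by always entering and choosing true inputs. If it is false, each use of $\sf enter$ leads to $\sf lose$ before the next return to $q_{\sf init}$ with probability at least $2^{-s}$. There are then almost surely only finitely many returns, so $v^*=0$ everywhere. Hence $D$ is an SPCE exactly when the circuit is false. ∎
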